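# A short proof of the optimality of wavelet tests in functional analysis of variance models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Abramovich, Antoniadis, Sapatinas & Vidakovic (2004). It states that their wavelet test of a constant signal, in one-dimensional Gaussian white noise of known level, attains the minimax rate in $L^2$ over periodic Besov balls $B^s_{p,q}(C)$ with $1\le p,q\le\infty$ and $sp>1$. For $p<2$ the original proof is an appeal to the analysis of Spokoiny (1996). We replace that analysis by a pointwise comparison of the statistic with its null version, so that no moment of a thresholded coefficient is needed under the alternative. The matching lower bound is proved as well. The same argument gives the adaptive rate, with its log-log factor, provided that the radius is bounded, the smoothness lies in a compact interval and the grid of levels contains the appropriate one.

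KEYWORDS: Besov Spaces; Functional Analysis of Variance; Minimax Hypothesis Testing; Stochastic Ordering; Thresholding; Wavelets.

## 1. INTRODUCTION

Functional analysis of variance (FANOVA) compares responses that are curves. In its white noise form one observes

$$dY_i(t)=\big(m_0+\mu(t)+a_i+\gamma_i(t)\big)\,dt+\epsilon\,dW_i(t),\qquad i=1,\dots,r;\quad t\in[0,1],\tag{1}$$

where the $W_i$ are independent standard Wiener processes, $\epsilon$ is known, and $\int\mu=\int\gamma_i=0$, $\sum_i a_i=0$, $\sum_i\gamma_i\equiv0$. Abramovich *et al.* (2004), hereafter AASV, reduced the testing of $\mu\equiv0$ and $\gamma_i\equiv0$ to the testing of a constant signal. Their main result, Proposition 3.1, says that a sum of squared empirical wavelet coefficients, thresholded at fine levels when $p<2$, gives a rate-optimal test over a Besov ball $B^s_{p,q}(C)$ with $sp>1$.

The rates go back to Ingster (1982, 1993) and, for $p<2$, to Lepski & Spokoiny (1999). The thresholded statistic is due to Spokoiny (1996), whose paper is the closest earlier work. Ingster & Suslina (2000) studied general Besov bodies, and Baraud (2002) gave non-asymptotic bounds for $\ell_p$-bodies. AASV prove the upper bound for $p\ge2$, and they quote both the case $p<2$ and the lower bound.

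The usual analysis of such a statistic bounds the mean and the variance of a thresholded noncentral square as functions of the signal, and then sums these bounds. This is the route of Spokoiny (1996) and of related work on quadratic functionals (Cai & Low, 2005; Collier *et al.*, 2017). We show that it can be avoided. Deleting a signal coefficient makes the statistic stochastically smaller, so we delete every coefficient below twice its threshold. For those that remain, the function $h(y)=y^2\mathbf 1(|y|>\lambda)$ satisfies

$$h(x+\xi)\ \ge\ (x+\xi)^2-\lambda^2\ \ge\ h(\xi)+2x\xi+\tfrac34x^2,\qquad |x|\ge2\lambda,\quad \xi\in\mathbb R.\tag{2}$$

The statistic therefore dominates its own null version, plus one centred Gaussian variable, plus three quarters of the retained energy. One application of Chebyshev's inequality then bounds the Type II error.

The simplification lies in this comparison, and the other ingredients are classical. The monotonicity is the one-dimensional case of the inequality of Anderson (1955). The bound on the energy of small coefficients is familiar from wavelet shrinkage (Donoho & Johnstone, 1998). The lower bound uses Ingster's second moment method, with a block form of the dense and sparse priors found in the papers above. Beyond the wavelet description of Besov spaces, the only substantial result we quote is the Berry–Esseen inequality.

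Section 2 sets up the problem, Section 3 states the results and Section 4 comments on their scope. All proofs are in the Appendix.

## 2. FORMULATIONS AND DEFINITIONS

### 2.1 The hypotheses

The average $\overline Y$ of the paths in (1), and each residual $Y_i-\overline Y$, has the form

$$dZ(t)=f(t)\,dt+\eta\,dW(t),\qquad t\in[0,1].$$

For the average, $f=m_0+\mu$ and $\eta=\epsilon/\sqrt r$. For a residual, $f=a_i+\gamma_i$ and $\eta=\epsilon\sqrt{(r-1)/r}$. We test

$$H_0: f\equiv\text{constant}\qquad\text{versus}\qquad H_1: f-\textstyle\int f\in\mathcal F(\rho),$$

where $\mathcal F(\rho)=\{g\in B^s_{p,q}(C):\|g\|_2\ge\rho\}$. Throughout, $1\le p,q\le\infty$ and $sp>1$. The further condition $s-\frac1{2p}+\frac14>0$ of AASV is then automatic.

### 2.2 Basic definitions

For a test $\phi\in\{0,1\}$, let $\alpha(\phi)$ be the supremum of $P_f(\phi=1)$ over $H_0$, and let $\beta(\phi,\rho)$ be the supremum of $P_f(\phi=0)$ over $H_1$. Put

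$$s''=\min\Big\{s,\ s-\frac1{2p}+\frac14\Big\},\qquad \rho(\eta)=\eta^{4s''/(4s''+1)}.$$

Limits are taken as $\eta\to0$. We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

### 2.3 Wavelet background

Fix an orthonormal periodic wavelet basis of regularity greater than $s$. The empirical wavelet coefficients are

$$Y_{jk}=\theta_{jk}+\eta\,\xi_{jk},\qquad j\ge0,\quad 0\le k<2^j,$$

with independent $N(0,1)$ variables $\xi_{jk}$. The null hypothesis says that $\theta=0$, and $\|f-\int f\|_2=\|\theta\|_2$. Our tests do not use the scaling coefficient, so they have a single null law $P_0$.

Write $\theta_j=(\theta_{jk})_k$. The periodic Besov norm of $f-\int f$ is equivalent to

$$\|\theta\|_{s,p,q}=\Big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\Big\|_{\ell_q}$$

(Meyer, 1992), and we define the ball by $\|\theta\|_{s,p,q}\le C$. On this ball,

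$$\|\theta_j\|_2\le C2^{-js}\quad(p\ge2),\qquad\quad \|\theta_j\|_2\le\|\theta_j\|_p\le C2^{-js'}\quad(p<2),\tag{3}$$

where $s'=s+\frac12-\frac1p>\frac12$. The first bound follows from Hölder's inequality.

## 3. MAIN RESULTS

### 3.1 The test statistics

Let $j_\eta=\lfloor\log_2\eta^{-2}\rfloor$. Given an integer $J\ge1$, put $N=2^J$, $h_j(y)=y^2\mathbf 1(|y|>\lambda_j)$ and

$$\lambda_j=0\quad(j<J),\qquad\lambda_j=4\sqrt{(j-J+8)\ln2}\quad(j\ge J).$$

With $\xi\sim N(0,1)$, define

$$U_J=\sum_{j<L}\sum_k\big\{h_j(Y_{jk}/\eta)-\mathbb Eh_j(\xi)\big\}.$$

The *truncation version* has $L=J$, and the *thresholding version* has $L=\max(J,j_\eta)$. In the notation of AASV they are $T(J)/\eta^2$ and $(T(J)+Q(J))/\eta^2$.

AASV normalise by the null variance, for which they also give a closed form that is in fact an upper bound. We treat both. The normalising constant $\nu_J$ is either $\tau_J$ or $\bar\tau_J$, where

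$$\tau_J^2=\operatorname{Var}_0U_J,\qquad\bar\tau_J^2=2N+\sum_{J\le j<L}2^j\,\mathbb Eh_j^2(\xi).$$

### 3.2 Minimax tests

**Nonadaptive minimax test.** Use the truncation version if $p\ge2$ and the thresholding version if $p<2$. The test (23) of AASV is

$$\phi^*=\mathbf 1\{U_J>\nu_Jz_{1-\alpha}\},\qquad J=\Big\lfloor\frac2{4s''+1}\log_2(C\eta^{-2})\Big\rfloor.\tag{4}$$

**Proposition 3.1** *Let $1\le p,q\le\infty$, $sp>1$, $C>0$ and $\alpha\in(0,1)$, and take $\nu_J=\tau_J$. Then*

*(a) $\alpha(\phi^*)\to\alpha$;*

*(b) for every $\beta\in(0,1)$ there is $c>0$ such that $\beta(\phi^*,c\rho(\eta))\le\beta$ for all small $\eta$;*

*(c) if $0<\rho'(\eta)=o(\rho(\eta))$, then $\inf_\phi[\alpha(\phi)+\beta(\phi,\rho'(\eta))]\to1$.*

*With $\nu_J=\bar\tau_J$, (b) still holds, and $\limsup\alpha(\phi^*)\le\alpha$ provided that $p\ge2$ or $\alpha\le\frac12$.*

**Remark 3.1** The proof uses the choice of $J$ only through $2^J\asymp\eta^{-4/(4s''+1)}$. A ball in any equivalent norm lies between two of our balls, so the proposition holds for it too.

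**Remark 3.2** The last proviso cannot be dropped. For $p<2$ and small $\eta$ we have $\bar\tau_J^2-\tau_J^2\ge N(\mathbb Eh_J(\xi))^2$, which is a fixed multiple of $N$. By (7) below, the closed form then gives a level slightly above $\alpha$ when $\alpha>\frac12$.

**Adaptive minimax test.** Put $t_\eta=(\ln\ln\eta^{-2})^{1/4}$. Let $\mathcal J$ be a set of $O(\ln\eta^{-2})$ levels with $\min\mathcal J\to\infty$. With either normalisation, define

$$\phi^*_\eta=\mathbf 1\Big\{\max_{J\in\mathcal J}U_J/\nu_J>\sqrt{2\ln\ln\eta^{-2}}\Big\},\qquad J^*=\Big\lfloor\frac2{4s''+1}\log_2(\eta t_\eta)^{-2}\Big\rfloor.$$

**Proposition 3.2** *Fix $0<s_0<s_1$ and $C_1>0$.*

*(a) $\alpha(\phi^*_\eta)\to0$.*

*(b) There is $c>0$ such that $\beta(\phi^*_\eta,c\rho(\eta t_\eta))\to0$ uniformly over all $(s,p,q,C)$ with $s_0\le s\le s_1$, $sp>1$, $C\le C_1$ and $J^*\in\mathcal J$. This holds for the thresholding version for all $p$, and for the truncation version for $p\ge2$.*

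*(c) Fix $p\ge2$ with $s_0p>1$, as well as $q$ and $C$, and let $c=\min(C,\frac12)$. Then*
$$\inf_\phi\Big[\alpha(\phi)+\sup_{s_0\le s\le s_1}\beta(\phi,c\rho(\eta t_\eta))\Big]\to1.$$

**Remark 3.3** The tests (24) and (25) of AASV use the grid $2(4s''_{\max}+1)^{-1}\log_2\eta^{-2}\le J<j_\eta$. For small $\eta$ it contains $J^*$, uniformly for $s''$ in compact subsets of $[\frac14,s''_{\max})$. The wider grid $\ln\ln\eta^{-2}\le J\le2j_\eta$ contains $J^*$ for all $s\le s_1$.

AASV state their adaptive bound without such restrictions, but some are necessary. Their grid never uses level $j_\eta$. The signal with $\theta_{j_\eta k}=C2^{-j_\eta(s+1/2)}$ for all $k$, and no other nonzero coefficient, lies in the ball and has norm at least $C\eta^{2s}$. This is of larger order than $\rho(\eta t_\eta)$ if $s<\frac14$. For any $s$, it exceeds $c\rho(\eta t_\eta)$ if $C$ may be arbitrarily large.

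### 3.3 Applications to the FANOVA model

For the main effect $\mu$, the tests apply directly to $\overline Y$. For the interactions, with $r\ge2$, let $U_J^{(i)}$ be the statistic in (4) computed from $Y_i-\overline Y$. These statistics are dependent, but the comparison argument needs only their marginal laws.

**Corollary 3.1** *Let $\alpha\le\frac12$, and let all the $\gamma_i$ lie in $B^s_{p,q}(C)$ with $sp>1$. The test that rejects when $\sum_iU_J^{(i)}>r\nu_Jz_{1-\alpha}$ has level at most $\alpha+o(1)$. For every $\beta\in(0,1)$ there is $c>0$ such that, for small $\eta$, its Type II error is at most $\beta$ whenever $\max_i\|\gamma_i\|_2\ge c\rho(\eta)$.*

## 4. CONCLUDING REMARKS

Proposition 3.1 is the theorem of AASV over its whole range of parameters, for their test and their thresholds. Its proof needs no Gaussian tail expansion, no noncentral moment and no normal approximation under the alternative. The power bound, Lemma 2 below, uses the null law only through its variance. It therefore extends to any other deterministic thresholds whose null variance is of order $N$.

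Like the original proposition, our results concern $d=1$ and a known noise level. We have not considered estimated variances or sampled data.

## APPENDIX

Lemmas 1–4 hold for every $J\ge1$, and Lemmas 1 and 2 hold for both versions of $U_J$. The letter $K$ denotes positive constants that do not depend on $\eta$, $J$ or the signal.

We use the Berry–Esseen inequality in the following form (Petrov, 1995, Chapter 5). If $V_1,\dots,V_n$ are independent and centred, with total variance $\tau^2>0$, then

$$\sup_y\Big|P\Big(\sum V_i\le y\tau\Big)-\Phi(y)\Big|\le K\tau^{-3}\sum\mathbb E|V_i|^3,$$

where $K$ is absolute.

**Lemma 1 (the null law)** *We have $N\le\tau_J^2\le\bar\tau_J^2\le4N$ and $\sup_y|P_0(U_J\le y\tau_J)-\Phi(y)|\le KN^{-1/2}$, with $K$ absolute.*

PROOF. The levels $j<J$ contribute $N-1$ centred $\chi^2_1$ variables, whose total variance is $2(N-1)\ge N$. For $j=J+l$ and $m\in\{2,3\}$, the Cauchy–Schwarz inequality and $P(|\xi|>\lambda)\le e^{-\lambda^2/2}$ give

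$$\mathbb Eh_j^m(\xi)\le(\mathbb E\xi^{12})^{1/2}e^{-\lambda_j^2/4}\le102\cdot2^{-4(l+8)}.$$

Hence $\sum_{j\ge J}2^j\,\mathbb Eh_j^m(\xi)\le N$. The case $m=2$ gives the variance bounds. The case $m=3$, with $\mathbb E|V-\mathbb EV|^3\le8\mathbb E|V|^3$, bounds the sum of the third absolute central moments by $KN$. Now apply the Berry–Esseen inequality. ∎

Define the retained indices and their energy by

$$A=\{(j,k):j<L,\ |\theta_{jk}|\ge2\eta\lambda_j\},\qquad R^2=\eta^{-2}\sum_A\theta_{jk}^2.$$

**Lemma 2 (comparison with the null law)** *If $R>0$ and $y\le R^2/4$, then*
$$P_f(U_J\le y)\le16N/R^4+16/R^2.$$

PROOF. Put $x=\theta/\eta$ and write $U_J=U(x+\boldsymbol\xi)$, where $\boldsymbol\xi=(\xi_{jk})$. Among intervals of a given length, the centred one has the largest normal probability. Thus $|x_{jk}+\xi_{jk}|$ is stochastically at least $|\xi_{jk}|$. Each $h_j(y)$ is nondecreasing in $|y|$, and stochastic order is preserved under sums of independent terms. It follows that

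$$\text{setting any coordinates of $x$ to zero makes $U(x+\boldsymbol\xi)$ stochastically smaller.}\tag{5}$$

Let $x_A$ equal $x$ on $A$ and zero elsewhere. Inequality (2) holds because $y^2-\lambda^2\le h(y)\le y^2$. Summing it over $A$ gives

$$U(x_A+\boldsymbol\xi)\ge V+\tfrac34R^2,\qquad V=U(\boldsymbol\xi)+2\langle x_A,\boldsymbol\xi\rangle.$$

Both terms of $V$ are centred. One is even in $\boldsymbol\xi$ and the other is odd, so they are uncorrelated and $\operatorname{Var}V=\tau_J^2+4R^2\le4N+4R^2$. By (5) and Chebyshev's inequality,

$$P_f(U_J\le y)\le P(V\le-R^2/2)\le4(4N+4R^2)/R^4.\qquad∎$$

**Lemma 3 (the deleted energy)** *Let $\delta=\max(\eta,N^{-(s''+1/4)})$, and use the thresholding version if $p<2$. On the ball,*
$$\|\theta\|_2^2-\eta^2R^2\le K\delta^2\sqrt N,$$
*where $K$ depends only on an upper bound for $C$ and a positive lower bound for $s$.*

PROOF. The left side is the energy outside $A$, and $A$ contains all levels $j<J$. If $p\ge2$, then (3) bounds this energy by $\sum_{j\ge J}C^22^{-2js}\le KN^{-2s}\le K\delta^2\sqrt N$.

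Let $p<2$. Since $s'>\frac12$, the levels $j\ge L\ge j_\eta$ contribute at most $\sum_{j\ge j_\eta}C^22^{-j}\le4C^2\eta^2$. Every other deleted coefficient satisfies $\theta_{jk}^2\le(2\eta\lambda_j)^{2-p}|\theta_{jk}|^p$. By (3), these coefficients contribute at most

$$\sum_{j\ge J}(2\eta\lambda_j)^{2-p}C^p2^{-js'p}\le C^p\delta^{2-p}N^{-s'p}\sum_{l\ge0}2\lambda_{J+l}2^{-l/2}.$$

The last series is an absolute constant. Finally, $s'p+\frac12=p(s''+\frac14)$, so $N^{-s'p}\le\delta^p\sqrt N$. ∎

For the lower bound, let $n\le N$ be a power of two and let $0<\kappa^2\le n/\sqrt N$. Split level $J$ into $n$ equal blocks. Independently in each block, choose one position uniformly and give it the value $\pm\eta\omega$ with a fair sign, where $\omega^2=\kappa^2\sqrt N/n\le1$. Set all other coefficients, including the scaling coefficient, to zero. Let $\Lambda$ be the likelihood ratio of the resulting mixture with respect to $f\equiv0$.

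**Lemma 4 (the prior)** *Every signal drawn from this prior satisfies $\|\theta\|_2=\kappa\eta N^{1/4}$ and $\|\theta\|_{s,p,q}=N^s(n/N)^{1/p-1/2}\|\theta\|_2$. Moreover, $\mathbb E_0\Lambda^2\le e^{\kappa^4}$.*

PROOF. The norms follow because there are $n$ nonzero coefficients, each of size $\eta\omega$. Two independent draws $\theta,\theta'$ choose the same position in a given block with probability $n/N$. Since $\cosh v-1\le v^2$ for $|v|\le1$,

$$\mathbb E_0\Lambda^2=\mathbb E\,e^{\langle\theta,\theta'\rangle/\eta^2}=\Big(1+\frac nN(\cosh\omega^2-1)\Big)^n\le e^{n^2\omega^4/N}=e^{\kappa^4}.\qquad∎$$

PROOF OF PROPOSITION 3.1. For the level $J$ in (4), we have $N\to\infty$ and

$$N^{-(s''+1/4)}\asymp\eta,\qquad\eta N^{1/4}\asymp N^{-s''}\asymp\rho(\eta).\tag{6}$$

(a) By Lemma 1,

$$\alpha(\phi^*)=1-\Phi(z_{1-\alpha}\nu_J/\tau_J)+o(1).\tag{7}$$

This tends to $\alpha$ if $\nu_J=\tau_J$. It also does so if $p\ge2$, since then $\bar\tau_J^2/\tau_J^2=N/(N-1)$. If $\alpha\le\frac12$, it is at most $\alpha+o(1)$ because $z_{1-\alpha}\ge0$ and $\nu_J\ge\tau_J$.

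(b) Choose $M\ge\max(8|z_{1-\alpha}|,32/\beta)$. By Lemma 3 and (6), $\|\theta\|_2\ge c\rho(\eta)$ implies $R^2\ge M\sqrt N$ once $c$ is large enough. The critical value is at most $2|z_{1-\alpha}|\sqrt N\le R^2/4$. Lemma 2 then bounds the Type II error by $16/M^2+16/M\le\beta$.

(c) Take $n=N$ if $p\ge2$ and $n=2^{\lceil J/2\rceil}$ if $p<2$. Choose $\kappa$ so that $\|\theta\|_2=\rho'(\eta)$. By (6), $\kappa\to0$, so the prior is well defined for small $\eta$. In both cases, Lemma 4 and (6) give

$$\|\theta\|_{s,p,q}\le\sqrt2\,N^{s''}\rho'(\eta)\to0.$$

The prior is thus eventually carried by the alternative, and every test satisfies

$$\alpha(\phi)+\beta(\phi,\rho'(\eta))\ge\mathbb E_0[\phi+\Lambda(1-\phi)]\ge1-\mathbb E_0|\Lambda-1|\ge1-(\operatorname{Var}_0\Lambda)^{1/2}.\tag{8}$$

Here $\operatorname{Var}_0\Lambda\le e^{\kappa^4}-1\to0$. The test $\phi\equiv0$ shows that the infimum is at most one. ∎

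PROOF OF PROPOSITION 3.2. (a) Put $y=\sqrt{2\ln\ln\eta^{-2}}=\sqrt2\,t_\eta^2$. Then $1-\Phi(y)\le e^{-y^2/2}/y=1/(y\ln\eta^{-2})$. Lemma 1 and a union bound give

$$\alpha(\phi^*_\eta)\le\frac{|\mathcal J|}{y\ln\eta^{-2}}+K\sum_{J\in\mathcal J}2^{-J/2}\to0.$$

(b) Take $J=J^*$, with $\eta$ so small that $t_\eta\ge1$. Then $\delta\le2^{s_1+1/4}\eta t_\eta$ and $\rho(\eta t_\eta)^2\ge(\eta t_\eta)^2\sqrt N$. By Lemma 3, $\|\theta\|_2\ge c\rho(\eta t_\eta)$ implies $R^2\ge12t_\eta^2\sqrt N$, for a constant $c$ depending only on $s_0,s_1,C_1$. Acceptance requires $U_J\le2y\sqrt N\le R^2/4$. By Lemma 2, this has probability at most $t_\eta^{-4}+2t_\eta^{-2}\to0$.

(c) There are $M\asymp\ln\eta^{-2}$ levels $J$ for which the equation $2^{-J(s+1/4)}=\eta t_\eta$ has a solution $s\in[s_0,s_1]$. At each of them use the prior with $n=N$ and $\kappa=ct_\eta$. This is allowed for small $\eta$, because $N$ is at least a fixed positive power of $1/\eta$. For the corresponding $s$, Lemma 4 gives $\|\theta\|_2=cN^{-s}=c\rho(\eta t_\eta)$ and $\|\theta\|_{s,p,q}=c\le C$.

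The $M$ likelihood ratios depend on different levels, so they are independent under the null hypothesis. Their average has variance at most $e^{\kappa^4}/M=(\ln\eta^{-2})^{c^4}/M\to0$. Apply the argument of (8) to this average. ∎

PROOF OF COROLLARY 3.1. Group the terms of $\sum_iU_J^{(i)}$ by $(j,k)$. Under the null hypothesis the groups are independent and centred. By Minkowski's inequality, their total variance is at most $r^2\tau_J^2$ and their third absolute moments sum to at most $Kr^3N$. Each group with $j<J$ is a centred $\frac r{r-1}\chi^2_{r-1}$ variable, so the total variance is at least $N$. The Berry–Esseen inequality and $z_{1-\alpha}\ge0$ give the level.

Under any alternative, (5) and Chebyshev's inequality give $P(U_J^{(i)}<-b\sqrt N)\le4/b^2$ for each $i$. Choose $b$ so that $4r/b^2\le\beta/2$. Outside these $r$ events, acceptance forces $U_J^{(i)}\le r(2z_{1-\alpha}+b)\sqrt N$ for every $i$. Take an index with $\|\gamma_i\|_2\ge c\rho(\eta)$. As in the proof of Proposition 3.1(b), Lemmas 2 and 3 bound the probability of this last inequality by $\beta/2$ when $c$ is large. ∎
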